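# A Nearly Linear Black-Box Lower Bound for Approximate Task Inference with Lipschitz Auto-Regressive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive features (Cetin, Touati and Ollivier, 2024) make the task encoding of a forward-backward (FB) model nonlinear. In exchange, the task vector becomes the solution of a fixed-point equation. With $K$ blocks of features, it is computed in $K$ sequential passes through the feature network. An approximate solution is enough in practice, so one may hope that regular features need far fewer passes. We study this question in the worst case, with black-box access to the network.

Take orthonormal features and a reward of unit norm. Let $\varepsilon$ be the tolerated Euclidean residual, and let $L$ be the Lipschitz constant of the fixed-point map once its first block is known. For $L\le 1+\varepsilon/4$, a known iteration needs a number of passes independent of $K$. We prove that if $L$ may be as large as $1+\eta$, where $C\varepsilon\le\eta\le1$ for an absolute constant $C$, then every randomized procedure making $W$ parallel passes per round needs $\Omega(\eta K/\log^{10}(KW))$ rounds. The bound improves to $\eta K/\Lambda$, with $\Lambda=2^{O(\log^*K)}$, if $\varepsilon\le\eta/\Lambda$ and the blocks have size at least $\Lambda\log(KW)$.

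We also construct exact FB models with $L\le3$ in which a task vector returned within $K/(C\log^{10}(KW))$ rounds loses a constant fraction of the optimal value, with probability at least $3/4$.

## 1 Introduction

A forward-backward model (Touati and Ollivier, 2021) answers a new reward $r$ by computing a vector $z=\mathbb E[r(s)B(s)]$ and running a pre-trained policy $\pi_z$. This takes one pass of the network $B$ over the data.

Cetin et al. (2024) split $B$ into $K$ blocks and let each block depend on the earlier blocks of $z$. Their Theorem 3.2 shows that, in an exact model, any solution of $z=\mathbb E[r(s)B(s,z)]$ gives an optimal policy. It also shows that the solution can be computed one block at a time. Thus each new level of features adds a sequential pass at test time.

We ask how far this procedure can be improved. The question is nontrivial because only the *residual* of the equation matters: a vector with a small residual gives an optimal policy for a nearby reward, however far it lies from the exact solution. A procedure may therefore sacrifice a few blocks to break long chains of dependence. This defeats the obvious hard examples, including chaotic Markov recursions (Section 3.1).

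Our results concern worst-case features accessed as a black box. Here $L$ is the Lipschitz constant of the fixed-point map and $\varepsilon$ is the tolerated residual, both defined in Section 2.

- **Block-by-block inference is optimal up to logarithms.** For every fixed bound $L>1$ and every sufficiently small fixed $\varepsilon$, inference needs $K/\operatorname{polylog}K$ rounds, even with polynomially many passes per round (Theorem 3.2(a)). This holds for all block sizes, with orthonormal and scale-invariant features.

- **The threshold is at $L=1+\Theta(\varepsilon)$.** For $L\le1+\varepsilon/4$, an iteration analyzed by Diakonikolas (2025) has a cost independent of $K$. Our lower bound already applies at $L=1+C\varepsilon$.

- **For wide blocks the gap nearly disappears.** For fixed $L>1$, the logarithmic loss can be replaced by $2^{O(\log^*K)}$. This requires a residual smaller by the same factor, and blocks slightly wider than logarithmic (Theorem 3.2(b)).

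- **Stopping early loses reward.** There are exact FB models with $L\le3$ in which selecting a nearly optimal pre-trained policy needs $K/\operatorname{polylog}K$ rounds of polynomially many passes (Theorem 3.3).

## 2 Preliminaries: Notation, Auto-Regressive FB, Inference Procedures

**Notation.** The environment has a finite state space $S$, an action space $A$ and a discount $0<\gamma<1$. The data distribution $\rho$ has full support on $S$, and $\|f\|_\rho^2=\mathbb E_{s\sim\rho}\|f(s)\|^2$. Successor measures and values are
$$M^\pi(s,a,s')=\sum_{t\ge1}\gamma^t\Pr(s_t=s'\mid s,a,\pi),\qquad V_r^\pi(s)=\sum_{t\ge1}\gamma^t\,\mathbb E[r(s_t)\mid s,\pi].$$
We omit the initial reward, which no policy affects. Unmarked norms are Euclidean, $\log$ has base 2, $\log^*$ is the iterated logarithm, and $x_+=\max(x,0)$.

**Auto-regressive FB.** Split the coordinates of $\mathbb R^d$ into $K$ consecutive nonempty blocks. A map $\mathbb R^d\to\mathbb R^d$ is *auto-regressive* if each output block depends only on strictly earlier input blocks. Features $B\colon S\times\mathbb R^d\to\mathbb R^d$ are auto-regressive if every $B(s,\cdot)$ is. A model $(F,B,\pi)$ is *exact* if, for all arguments,
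$$M^{\pi_z}(s,a,s')=F(s,a,z)^\top B(s',z)\rho(s'),\qquad \pi_z(s)\in\arg\max_aF(s,a,z)^\top z.\tag{1}$$
Define
$$G_r(z)=\mathbb E_{s\sim\rho}[r(s)B(s,z)].$$
In an exact model, $z=G_r(z)$ implies that $\pi_z$ is optimal for $r$ (Cetin et al., 2024, Theorem 3.2).

**Normalized features.** We call $B$ *normalized* if
$$\mathbb E_{s\sim\rho}[B(s,z)B(s,z)^\top]=\mathrm{Id},\qquad B(s,\alpha z)=B(s,z)\quad(\alpha>0).$$
Cetin et al. encourage the first property with a penalty and build the second into their network. We always take $\|r\|_\rho=1$, so $\|G_r(z)\|\le1$ by Bessel's inequality.

The first block of $G_r$ is constant and is known after one pass. Let $Z_r$ be the affine subspace of vectors with this first block, and let $L$ be the Lipschitz constant of $G_r$ on $Z_r$. Some restriction of the domain is needed, because scale-invariant features that are continuous at $0$ do not depend on $z$.

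**The residual.** Put $\operatorname{res}(z)=\|z-G_r(z)\|$. For normalized features, the reward
$$r'=r+(z-G_r(z))^\top B(\cdot,z)$$
satisfies $G_{r'}(z)=z$ and $\|r'-r\|_\rho=\operatorname{res}(z)$. In an exact model, $\pi_z$ is therefore optimal for a reward at distance $\operatorname{res}(z)$ from $r$.

**Inference procedures.** A *pass* at $z$ returns $B(s,z)$ for all states $s$, without noise. A procedure of *width* $W$ knows $r$ and $\rho$. In each *round* it makes up to $W$ passes, at points chosen from the results of earlier rounds. It finally outputs a vector $z$. It may use randomness and unlimited computation, but it accesses $B$ only through passes. Block-by-block inference has width 1 and uses $K$ rounds.

## 3 The Sequential Cost of Auto-Regressive Task Inference

### 3.1 When Rounds Can Be Saved

Two upper bounds indicate what a lower bound can look like. They are proved in Appendix C. The first is the fixed-step Halpern iteration of Diakonikolas (2025).

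**Proposition 3.1.** *For normalized auto-regressive features and $0<\varepsilon\le1$, residual $\varepsilon$ can be reached:*

*(a) in $1+\lceil(4/\varepsilon)\ln(2/\varepsilon)\rceil$ rounds of width 1, if $L\le1+\varepsilon/4$;*

*(b) in $\lceil 2d/(\varepsilon\log_3W)\rceil$ rounds of width $W\ge3$, for any $L$.*

**Sparse dependence also saves rounds.** Suppose that every block of $G_r$ has norm $O(K^{-1/2})$ and that the dependencies between blocks follow a known graph. Freeze a set $E$ of blocks at zero, and repeat $z\leftarrow G_r(z)$ on the others. The squared residual is $O(|E|/K)$ after as many passes as there are vertices on the longest path avoiding $E$. If each block reads only its predecessor, $O(\varepsilon^{-2})$ passes suffice, however unstable the recursion is.

Now let each block read at most $\Delta$ others. By the lemma of Valiant (1977), for each integer $0\le k\le\log K$ one can delete at most $k\Delta K/\log K$ edges so that all remaining paths have at most $2K/2^k$ vertices. Freezing the heads of these edges gives $O(K^{1-c})$ passes, where $c>0$ depends on $\varepsilon$ and $\Delta$. No example of this kind can give a nearly linear lower bound.

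### 3.2 Nearly One Round per Block Is Necessary

**Intuition for the construction: progress that survives errors.** We hide random unit vectors $u_1,u_2,\dots$, called *keys*, in the map. The map outputs $u_{\tau+1}$ only if its input already contains a key of index at least $\tau$. A procedure thus learns at most one key per round. We must force every approximate fixed point to contain a key of high index, although a constant fraction of its blocks may be arbitrary.

Errors can erase any recent stretch of blocks. The map therefore examines *all* windows ending at the present position, and asks whether any of them has many keys of index at least $\tau$. Taking the maximum over windows costs only a constant factor in the Lipschitz constant, by the Hardy–Littlewood inequality. The result is a soft indicator $\Phi(\tau)$ that decreases from 1 to 0.

The remaining difficulty is to emit, in a stable way, a key whose index lies in the range where $\Phi$ falls. We reduce this to finding the right depth in a binary tree over the indices. Repeating the reduction gives part (b) below. For part (a), a stretch of polylogarithmically many blocks searches for that depth. An entropy argument shows that the search tolerates a constant error rate.

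**The lower bound: formal statement.**

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $W\ge1$ and $0<\eta\le1$, and split $\mathbb R^d$ into $K$ blocks in any way. Put $\Lambda=C^{\log^*K}$. Consider either of the following cases:*

*(a) $\varepsilon=\eta/C$ and $T=\dfrac{\eta K}{C(\log K)^9\log(KW)}$;*

*(b) $\varepsilon=\eta/\Lambda$ and $T=\eta K/\Lambda$, and every block has size at least $\Lambda\log(KW)$.*

*Assume $T\ge1$. Then there are a unit reward on $d+1$ states, with uniform $\rho$, and a distribution over normalized auto-regressive features, all with $L\le1+\eta$, such that every procedure of width $W$ using at most $T$ rounds satisfies*
$$\Pr(\operatorname{res}(z)\le\varepsilon)\le\tfrac14 .$$
*The features themselves satisfy $\|B(\cdot,z)-B(\cdot,z')\|_\rho\le C\|z-z'\|$ on $Z_r$.*

The proof allows a pass at any point with nonzero first coordinate to return also the derivatives of $B$ in $z$, where they exist. In the construction this includes all of $Z_r$, so Newton-type methods on $Z_r$ are covered.

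Appendix A constructs the underlying maps. They are globally Lipschitz and involve no reinforcement learning. Appendix B turns them into features.

### 3.3 From Residuals to Lost Reward

A vector with a large residual could still select a good policy. The next theorem rules this out in a specific environment.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $W\ge1$ and $0<\gamma<1$, and assume*
$$T=\frac{K}{C(\log K)^9\log(KW)}\ge1.$$
*There are an environment with $2K$ states and actions in a Euclidean ball, a reward with values $\pm1$ and optimal value $V_r^\star>0$, and a distribution over exact FB models, such that:*

1. *Every model has normalized auto-regressive features with $K$ blocks of size 2, and $L\le3$.*
2. *Every procedure of width $W$ using at most $T$ rounds outputs, with probability at least $3/4$, a vector $z$ with $V_r^{\pi_z}\le(1-1/C)V_r^\star$ at every state.*

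*This holds even if a pass at $z$ also returns $F(\cdot,\cdot,z)$ and $\pi_z$.*

For the same models, $K$ passes give an optimal policy.

## 4 Discussion

**What regularity provides.** Bounding the Lipschitz constant of the feature network is a natural way to seek faster inference. By Theorem 3.2, a bound such as $L\le1.01$ saves at most polylogarithmic factors in the worst case, once $\varepsilon$ is a small enough constant and the width is polynomial. A guarantee independent of $K$ needs either $L\le1+O(\varepsilon)$ or further structure, such as the Markov structure of Section 3.1.

**Limitations.** The bounds are asymptotic and the constants are large. They say nothing quantitative about the 4 or 8 blocks used by Cetin et al., or about the features that training tends to produce. Our features are Lipschitz but not everywhere differentiable. We do not impose the additional normalization, used in that work, of each output block at each state.

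Theorem 3.3 concerns the choice of a pre-trained policy through its task vector. Planning directly in that environment is easy. The loss is relative to an optimal value of order $K^{-1/2}$.

We do not determine whether $\Omega(K)$ rounds are needed for wide blocks when $L$ and $\varepsilon$ are both fixed.

## 5 Related Work

Theoretical work on FB and successor features has studied which features to learn (Ollivier, 2025) and which dimension exact models require (Zheng et al., 2026). With linear encodings, inference takes one pass. The present question arises from the auto-regressive encoding of Cetin et al. (2024).

Song et al. (2021) and Lim et al. (2024) parallelize sequential computations by treating them as fixed-point equations. Gonzalez et al. (2025) relate the conditioning of this problem, for Markov recursions, to the Lyapunov exponent. These analyses do not give lower bounds for all procedures at a constant residual. For general Lipschitz maps, exponential query lower bounds are known (Hirsch et al., 1989; Attias et al., 2025). Diakonikolas (2025) reaches the corresponding threshold $1+\Theta(\varepsilon)$ from the tractable side, and Jang and Ryu (2026) give exact bounds for contractions. The exponential bounds cannot hold for auto-regressive maps, where $K$ queries suffice.

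The closest lower bounds are proofs of sequential work that tolerate a fraction of wrong labels (Mahmoody et al., 2013). They use depth-robust graphs. Linear depth is possible with logarithmic degree (Erdős et al., 1975), and depth $K^{1-c}$ with constant degree (Schnitger, 1983). In the direct conversion of such a graph into a map, the Lipschitz constant grows with the degree. We know of no earlier $K^{1-o(1)}$ bound with both the Euclidean Lipschitz constant and the residual fixed.

Several ingredients of our proof have earlier sources. Revealing one hidden direction per round goes back to Nemirovski (1994). Our anchors are a one-sided version of the good vertices of Erdős et al. Reducing a search among $N$ points to a search among $\log N$ scales comes from differential privacy (Beimel et al., 2013; Bun et al., 2015). Reading an earlier block at a random scale appears in Alwen et al. (2017). Drucker (2013) uses the principle that adjacent windows look alike at a random scale.

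## 6 Conclusions

For worst-case features and black-box access of polynomial width, the block-by-block computation of the task vector is optimal up to polylogarithmic factors. This remains true at a small constant residual, and with a Lipschitz constant only slightly above 1. In some exact models, using substantially fewer rounds loses a constant fraction of the value.

## Appendix A Hard Auto-Regressive Maps: Construction and Proofs

For $x=(x_1,\dots,x_m)\in(\mathbb R^b)^m$, write $|x|^2=\frac1m\sum_i\|x_i\|^2$. In this appendix, a query to a map $g$ returns the germ of $g$ at the queried point. The germ determines the value and any derivatives. The width $W$ is fixed.

**Definition A.1.** A distribution over auto-regressive maps $g\colon(\mathbb R^b)^m\to(\mathbb R^b)^m$ is *$(\lambda,T)$-hard* if:

- every $g$ is $\lambda$-Lipschitz and has output blocks of norm at most 1;
- every procedure using at most $T$ rounds outputs $x$ with $|x-g(x)|\le1/\lambda$ with probability at most $1/4$.

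**Theorem A.2.** *There is an absolute constant $C_0$ such that, for every $N=2^n\ge4$, there are $(\lambda,N/4)$-hard distributions with each of the following sets of parameters:*

*(a) $\lambda=C_0$, $\ m\le2N(n+1)^8$, $\ b\le C_0\,n\log(NW)$;*

*(b) $\lambda=C_0^{\log^*N}$, $\ m=N$, $\ b\le\lambda\log(NW)$.*

Replacing $g$ by $g(c\,\cdot)/c$ preserves its Lipschitz constant, and divides its output norms and the required accuracy by $c$. We apply this rescaling at the end of each construction.

### A.1 Keys, Scores and Profiles

Both constructions group the blocks into $N$ consecutive *epochs* of $w$ blocks each. Every block contains several *slots*, which are vectors in $\mathbb R^D$, and possibly other coordinates. Let $n_{\rm sl}$ be the total number of slots, and set
$$D=\lceil8\ln(4N^2Wn_{\rm sl})\rceil,\qquad \delta=\tfrac1{3200},\qquad\beta=\delta/\sqrt{n_{\rm sl}}.$$
The keys $u_1,\dots,u_N$ are independent and uniform on $\{\pm D^{-1/2}\}^D$. They are the only randomness in $g$.

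For $1\le\tau\le N$, the *score* of a slot $\omega$ is
$$\operatorname{sc}_\tau(\omega)=\max_{\tau\le\sigma\le N}\big(2\langle\omega,u_\sigma\rangle-\|\omega\|-\beta\big)_+ .\tag{2}$$
The score of a block is the Euclidean norm of its vector of slot scores. The score $\operatorname{sc}_\tau(e)$ of epoch $e$ of the input is the average of its block scores. Scores are nonincreasing in $\tau$, and the score of a block is 3-Lipschitz in that block. If some slots of a block equal $\alpha_iu_{\sigma_i}$, with $\alpha_i\ge0$ and $\sigma_i\ge\tau$, then
$$\operatorname{sc}_\tau(\text{block})\ge\Big(\sum_i\alpha_i^2\Big)^{1/2}-\delta.\tag{3}$$

A *profile* is a nonincreasing function $\Phi\colon\{0,\dots,N\}\to[0,1]$ with $\Phi(0)=1$ and $\Phi(N)=0$. The input defines one profile for each epoch $e$, by
$$\Phi_e(\tau)=\min\Big\{1,\ 1600\max_{1\le j<e}\frac1{e-j}\sum_{i=j}^{e-1}\operatorname{sc}_\tau(i)\Big\},\qquad0<\tau<N.$$
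Empty maxima are zero. The profile $\Phi_e$ depends only on earlier epochs.

The maximal inequality of Hardy and Littlewood (1930) states that, for nonnegative numbers $\Delta_i$,
$$\sum_e\Big(\max_{j<e}\frac1{e-j}\sum_{i=j}^{e-1}\Delta_i\Big)^2\le4\sum_i\Delta_i^2 .$$
Given two inputs $x,x'$, let $\Delta_i$ be the root mean square distance between their blocks in epoch $i$. Their scores in that epoch differ by at most $3\Delta_i$ for every $\tau$. Hence
$$\Big(\frac1N\sum_e\|\Phi_e-\Phi'_e\|_\infty^2\Big)^{1/2}\le9600\,|x-x'|.\tag{4}$$

Call an epoch *good* for $x$ if the root mean square norm of the blocks of $x-g(x)$ in that epoch is at most $\delta$. Otherwise call it *bad*. Both constructions will have two properties.

- **(P1)** The output in epoch $e$ is a fixed function of the input in that epoch, of $\Phi_e$, and of the keys. This function does not depend on $u_\tau$ when $\Phi_e(\tau-1)=0$.
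- **(P2)** If epoch $e$ is good and $\Phi_e(\theta)=1$, then $\operatorname{sc}_{\theta+1}(e)\ge1/800$.

**Lemma A.3.** *Under (P1) and (P2), a procedure using $T\le N/4$ rounds outputs $x$ with $|x-g(x)|\le\delta/2$ with probability at most $1/4$.*

*Proof.* Say that $x$ *hits* key $\sigma$ if one of its slots satisfies $2\langle\omega,u_\sigma\rangle>\|\omega\|$.

*Every approximate fixed point hits a late key.* Suppose $|x-g(x)|\le\delta/2$. Then at most $N/4$ epochs are bad. Call $e$ an *anchor* if, for every $e'\in[e,N]$, at least half of the epochs in $[e,e']$ are good. In particular, anchors are good.

Take the first non-anchor $e$ and an interval $[e,e']$ in which more than half of the epochs are bad. Repeat with the first non-anchor after $e'$, and so on. These disjoint intervals cover all non-anchors and have total length at most $N/2$. So there are anchors $e_1<\dots<e_{N/2}$.

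We claim that every good epoch $e\ge e_i$ has $\operatorname{sc}_i(e)\ge1/800$. For $i=1$, this is (P2) with $\theta=0$. Assume the claim for some $i<N/2$, and let $e\ge e_{i+1}$ be good. At least half of the epochs in $[e_i,e-1]$ are good, so the average of $\operatorname{sc}_i$ on this window is at least $1/1600$. Thus $\Phi_e(i)=1$, and (P2) gives the claim for $i+1$.

It follows that $\operatorname{sc}_{N/2}(e_{N/2})>0$. So $x$ hits a key of index at least $N/2$.

*A short procedure rarely hits a late key.* Define $g^{(t)}$ like $g$, but restrict the maximum in (2) to $\sigma\le t$. Its profiles vanish at all $\tau>t$. By (P1), it depends only on $u_1,\dots,u_{t+1}$. If $x$ hits no key of index greater than $t$, then $g=g^{(t)}$ near $x$, because $\beta>0$.

Fix the randomness of the procedure. Consider the modified run in which round $t$ is answered using $g^{(t-1)}$, and regard the output as a point of round $T+1$. The points of round $t$ then depend only on $u_1,\dots,u_{t-1}$.

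By Hoeffding's inequality, a fixed slot hits an independent key with probability at most $e^{-D/8}$. There are at most $NW$ points, each with $n_{\rm sl}$ slots, and there are $N$ keys. By the choice of $D$, with probability at least $3/4$ no point of any round $t$ hits a key of index at least $t$.

On this event the true and modified runs coincide, by induction on the round. The output then hits no key of index at least $T+1$. Since $T+1\le N/2$, it is not an approximate fixed point. ∎

### A.2 Locating the Fall of a Profile

Call $\tau\in\{1,\dots,N\}$ a *crossing* of $\Phi$ if
$$\Phi(\tau-1)\ge\tfrac14\quad\text{and}\quad\Phi(\tau)\le\tfrac34.$$
The first $\tau$ with $\Phi(\tau)\le3/4$ is a crossing. If $\Phi(\theta)=1$, every crossing is at least $\theta+1$.

For $0\le k\le n$, the dyadic intervals of depth $k$ are $I=[a,a']=[i2^{n-k},(i+1)2^{n-k}]$, where $0\le i<2^k$. Define the *margin* of $I$ and three candidate indices:
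$$\mu(I)=\min\{\Phi(a)-\tfrac12,\ \tfrac12-\Phi(a')\}_+,$$
$$\tau_1(I)=a+1,\qquad\tau_2(I)=\lceil(a+a')/2\rceil,\qquad\tau_3(I)=a'.$$
Let $\mu_k$ be the largest margin at depth $k$, with $\mu_k=0$ for $k>n$.

Since $\Phi$ is nonincreasing, at most one interval at each depth has positive margin. Also, the margin of an interval is at most that of its parent, so $\frac12=\mu_0\ge\mu_1\ge\cdots$. All these quantities are 1-Lipschitz in $\Phi$ for the sup norm.

**Lemma A.4.** *If $I$ has depth $k$, $\mu(I)>0$ and $\mu_{k+1}<1/4$, then one of $\tau_1(I),\tau_2(I),\tau_3(I)$ is a crossing.*

*Proof.* We have $\Phi(a)>1/2>\Phi(a')$. If $k=n$, then $a'=a+1$ is a crossing.

Let $k<n$. If $\Phi$ takes a value in $[1/4,3/4]$ at $a$, at the midpoint, or at $a'$, then $\tau_1$, $\tau_2$ or $\tau_3$, respectively, is a crossing. Otherwise $\Phi(a)>3/4$, $\Phi(a')<1/4$, and the midpoint value lies outside $[1/4,3/4]$. One half of $I$ then has margin greater than $1/4$, a contradiction. ∎

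### A.3 Proof of Theorem A.2(b)

**Lemma A.5.** *There are $J,\lambda_0\le2^{O(\log^*N)}$ and functions $\alpha_{c,\tau}$ from profiles to $[0,1]$, for $1\le c\le J$ and $1\le\tau\le N$, that are $\lambda_0$-Lipschitz for the sup norm and satisfy, for every $\Phi$:*

1. *for each $c$, at most one $\alpha_{c,\tau}(\Phi)$ is nonzero;*
2. *$\alpha_{c,\tau}(\Phi)=0$ whenever $\Phi(\tau-1)=0$;*
3. *$\alpha_{c,\tau}(\Phi)=1$ for some $c$ and some crossing $\tau$.*

*Proof.* For $N=4$, take $J=4$ and $\alpha_{c,\tau}=\mathbf 1_{c=\tau}\min\{1,4\Phi(\tau-1)\}$.

For $N\ge8$, let $N'$ be the least power of two exceeding $n$. Then $4\le N'\le2n<N$. The function $\Psi(k)=\min\{1,4\mu_k\}$ is a profile on $\{0,\dots,N'\}$. Let $\alpha'$ be the functions for $N'$, given by induction. For $j\in\{1,2,3\}$, define
$$\alpha_{(c,j),\tau}(\Phi)=\max_{I:\ \tau_j(I)=\tau}\ \min\big\{\alpha'_{c,\,\operatorname{depth}(I)+1}(\Psi),\ 16\mu(I),\ 4\Phi(\tau-1)\big\}.$$
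For a given $c$, at most one depth contributes, and hence at most one interval. This gives property 1. Property 2 is immediate.

For property 3, take $c$ and a crossing $k+1$ of $\Psi$ with $\alpha'_{c,k+1}(\Psi)=1$. Then $\mu_k\ge1/16$ and $\mu_{k+1}\le3/16$. Apply Lemma A.4 to the interval attaining $\mu_k$. At the resulting crossing, the minimum above equals 1.

Each step triples $J$ and replaces $\lambda_0$ by at most $\max\{4\lambda_0,16\}$. There are $O(\log^*N)$ steps. ∎

Now take $w=1$, with $J$ slots per block. Let slot $c$ of output block $e$ be
$$\sum_\tau\alpha_{c,\tau}(\Phi_e)\,u_\tau .$$
This map is auto-regressive, and its blocks have norm at most $\sqrt J$. When two profiles are compared, at most two terms of the sum are involved. Each slot is therefore $2\lambda_0$-Lipschitz in $\Phi_e$. By (4), the map is $O(\lambda_0\sqrt J)$-Lipschitz.

Property 2 gives (P1). If $\Phi_e(\theta)=1$, property 3 gives an output slot equal to $u_\tau$ with $\tau\ge\theta+1$. If the epoch is also good, then (3) and the 3-Lipschitz bound give $\operatorname{sc}_{\theta+1}(e)\ge1-4\delta$. This is (P2).

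The block size is $JD$. Lemma A.3 and rescaling by $\sqrt J$ finish the proof. ∎

### A.4 Proof of Theorem A.2(a)

Set $\ell=\lceil8\log(n+1)\rceil$ and $w=2^\ell\le2(n+1)^8$. Index the blocks of an epoch by $v\in\{0,1\}^\ell$, in lexicographic order. A block consists of a *register* $y_v\in\mathbb R^{\{0,\dots,n+1\}}$ and three slots for each depth $k=0,\dots,n$. Its size is $n+2+3(n+1)D=O(n\log(NW))$.

We describe one epoch $e$, and write $\Phi=\Phi_e$.

**Keys attached to a depth.** Define the triple of slots
$$Y_k(\Phi)=\Big(\sum_{I\text{ of depth }k}\min\{\mu(I),\ \Phi(\tau_j(I)-1)\}\;u_{\tau_j(I)}\Big)_{j=1,2,3}.$$
Each sum has at most one nonzero term, and its coefficient is at most $1/2$. So $\|Y_k\|\le1$, and $Y_k$ is 4-Lipschitz in $\Phi$. By Lemma A.4,
$$\mu_k\ge\tfrac18,\quad \mu_{k+1}<\tfrac14\quad\Longrightarrow\quad\text{a slot of $Y_k$ is $\alpha u_\tau$, with $\alpha\ge\tfrac18$ and $\tau$ a crossing.}\tag{5}$$

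**Registers as distributions.** Let $\mathcal R(y)$ be the unit vector in the direction of
$$y_++(1-\|y_+\|)_+\,\mathbf e_0,$$
where $\mathbf e_0$ is the coordinate vector of index 0. The displayed vector is 2-Lipschitz in $y$ and has norm at least $1/\sqrt2$. Hence $\mathcal R$ is 3-Lipschitz. It fixes all nonnegative unit vectors. Let $p_v$ be the probability distribution on $\{0,\dots,n+1\}$ with $\sqrt{p_v}=\mathcal R(y_v)$.

**The search rule.** The following random experiments only serve to define two distributions, $\nu_v$ and $q_v$. Given the keys, the map is deterministic.

To sample from $\nu_v$, choose $j\in\{1,\dots,\ell\}$ uniformly. If $v_j=0$, return 0. Otherwise choose $v'$ uniformly among the strings beginning with $v_1\cdots v_{j-1}0$, and return a sample from $p_{v'}$.

To sample from $q_v$:

1. Draw $X_1,\dots,X_{99}$ independently from $\nu_v$.
2. Independently keep each sample of value $k$ with probability $\sin^2\vartheta_k$, where $\vartheta_k=\frac\pi2\min\{1,(8\mu_k-1)_+\}$. Replace it by 0 otherwise.
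3. Return one plus the largest resulting value.

A value $k$ is always kept if $\mu_k\ge1/4$, and never kept if $\mu_k\le1/8$. Since $\mu_0=1/2$, we have $q_v(k+1)>0$ only if $\mu_k>1/8$. In particular, $q_v$ is supported on $\{1,\dots,n+1\}$.

The output block is
$$g_{e,v}(x)=\Big(\sqrt{q_v},\ \big(\sqrt{q_v(k+1)}\;Y_k(\Phi)\big)_{k=0}^n\Big).$$
It has norm at most $\sqrt2$ and depends only on earlier blocks. Property (P1) follows from the definition of $Y_k$.

**Lipschitz bound.** Write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|$ for the Hellinger distance. We use four standard facts:

- $\mathsf h^2$ is jointly convex;
- $\mathsf h^2$ is subadditive over product distributions;
- $\mathsf h$ does not increase when the same function is applied to both random variables;
- the total variation distance satisfies $\mathrm{TV}\le\mathsf h$.

Compare two inputs, marking the second with a prime. The mixture weights that define $\nu_v$ do not depend on the input. Summed over $v$, the weight given to any one block is the fraction of its digits that are zero, which is at most 1. By convexity,
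$$\sum_v\mathsf h(\nu_v,\nu'_v)^2\le\sum_v\mathsf h(p_v,p'_v)^2\le9\sum_v\|y_v-y'_v\|^2 .$$
The joint law of a sample and the decision to keep it has square root $\big(\sqrt{\nu_v(k)}\,(\sin\vartheta_k,\cos\vartheta_k)\big)_k$. The two versions of this law are therefore at Hellinger distance at most $\mathsf h(\nu_v,\nu_v')+4\pi\|\Phi-\Phi'\|_\infty$. The output of step 3 is a fixed function of 99 independent such pairs, so
$$\mathsf h(q_v,q'_v)\le10\big(\mathsf h(\nu_v,\nu'_v)+4\pi\|\Phi-\Phi'\|_\infty\big).$$
The bounds on $Y_k$, together with $\sum_kq_v(k+1)=1$, give
$$\|g_{e,v}(x)-g_{e,v}(x')\|\le2\,\mathsf h(q_v,q'_v)+4\|\Phi-\Phi'\|_\infty .$$
Combining these three inequalities with (4) shows that $g$ is Lipschitz with an absolute constant.

**Proof of (P2).** Suppose that the epoch is good. Let
$$\kappa=\max\{k:\mu_k\ge\tfrac14\}\le n,\qquad f(k)=k\,\mathbf 1_{k\le\kappa}.$$
Draw $\mathbf v$ uniformly from $\{0,1\}^\ell$. Given $\mathbf v$, draw independently
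$$X\sim\nu_{\mathbf v},\qquad H\sim p_{\mathbf v},\qquad\widehat H\sim q_{\mathbf v}.$$
We first show that $\Pr(\widehat H>\kappa)\ge1/50$.

*Step 1: an earlier block is often at least as advanced as the current one.* Given $j$ and the prefix $\mathbf v_{<j}$, let $P_0$ and $P_1$ be the laws of $f(H)$ conditioned on $\mathbf v_j=0$ and $\mathbf v_j=1$. For this prefix, the mutual information between $f(H)$ and $\mathbf v_j$ is the average Kullback–Leibler divergence of $P_0$ and $P_1$ from their mean. By Pinsker's inequality, it is at least $\frac12\mathrm{TV}(P_0,P_1)^2$.

The variable $f(H)$ takes at most $n+1$ values. By the chain rule, the $\ell$ conditional mutual informations sum to at most $\ln(n+1)$. For a uniform $j$ and a uniform prefix, it follows that
$$\mathbb E\,\mathrm{TV}(P_0,P_1)\le\sqrt{2\ln(n+1)/\ell}\le\tfrac12\sqrt{\ln2}<0.42 .$$

Now let $j$ be the digit chosen in the sampling of $X$. The event $\mathbf v_j=1$ has probability $1/2$, independently of $j$ and $\mathbf v_{<j}$. Conditionally on $j$, $\mathbf v_{<j}$ and this event, $f(X)$ and $f(H)$ are independent, with laws $P_0$ and $P_1$. If both had law $P_1$, then $f(X)\ge f(H)$ would have probability at least $1/2$. Hence
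$$\Pr\big(f(X)\ge f(H)\big)\ge\tfrac12\big(\tfrac12-0.42\big)=0.04 .$$

*Step 2: the input is close to the output.* Since $\mathcal R$ fixes $\sqrt{q_v}$, we have $\mathrm{TV}(p_v,q_v)\le3\|y_v-\sqrt{q_v}\|$. In a good epoch, the average of this bound is at most $3\delta<0.01$. Therefore
$$\Pr\big(f(X)\ge f(\widehat H)\big)\ge0.03 .$$

*Step 3: the output almost always advances, unless it exceeds $\kappa$.* All samples of value at most $\kappa$ are kept, so $\widehat H\ge1+\max_if(X_i)$. If $\widehat H\le\kappa$ and $f(X)\ge f(\widehat H)$, then $f(X)$ strictly exceeds all 99 values $f(X_i)$. Given $\mathbf v$, these 100 values are independent and identically distributed, so this has probability at most $0.01$. Thus $\Pr(\widehat H>\kappa)\ge0.02$, as claimed.

Finally, suppose $\Phi(\theta)=1$. If $k+1>\kappa$ and $q_v(k+1)>0$, then $\mu_k>1/8$ and $\mu_{k+1}<1/4$. By (5) and (3),
$$\operatorname{sc}_{\theta+1}\big(g_{e,v}(x)\big)\ge\tfrac18\Big(\sum_{k\ge\kappa}q_v(k+1)\Big)^{1/2}-\delta\ \ge\ \tfrac18\sum_{k\ge\kappa}q_v(k+1)-\delta .$$
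The average of the right side over $v$ is at least $1/400-\delta$. Passing from the output blocks to the input blocks costs at most $3\delta$. So $\operatorname{sc}_{\theta+1}(e)\ge1/400-4\delta=1/800$, which is (P2).

Lemma A.3 and rescaling by 2 finish the proof. ∎

## Appendix B From Hard Maps to FB Models

### B.1 Two Lemmas

The first lemma brings the Lipschitz constant close to 1.

**Lemma B.1.** *Let $g$ be auto-regressive and $\lambda$-Lipschitz, with $m$ output blocks of norm at most 1. For each integer $R\ge1$, there is an auto-regressive map $\tilde g$ with $Rm$ output blocks, of the same size and of norm at most 1, that is $\sqrt{1+\lambda^2/R}$-Lipschitz. One query to $g$ answers a query to $\tilde g$. Moreover, a fixed linear map $x\mapsto\bar x$ satisfies*
$$|\bar x-g(\bar x)|\le R\,|x-\tilde g(x)|.$$

*Proof.* Order the blocks $x_{i,j}$, for $i\le m$ and $j\le R$, lexicographically. Let $\bar x_i=\frac1R\sum_jx_{i,j}$, and let $\Pi$ be the projection onto the unit ball. Set
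$$\tilde g_{i,1}(x)=g_i(\bar x),\qquad\tilde g_{i,j+1}(x)=\Pi(x_{i,j}).$$
Averaging and $\Pi$ are nonexpansive, so
$$|\tilde g(x)-\tilde g(x')|^2\le(\lambda^2/R+1)\,|x-x'|^2.$$
Let $\epsilon_{i,j}=\|x_{i,j}-\tilde g_{i,j}(x)\|$. Since $\Pi$ fixes $g_i(\bar x)$, induction on $j$ gives $\|x_{i,j}-g_i(\bar x)\|\le\sum_{l\le j}\epsilon_{i,l}$. Therefore $\|\bar x_i-g_i(\bar x)\|^2\le R\sum_l\epsilon_{i,l}^2$. Average over $i$. ∎

The second lemma completes a vector to an orthogonal matrix while respecting the order of the coordinates. The matrix is of the classical Helmert type.

**Lemma B.2.** *For $\xi\in\mathbb R^d$ with $\|\xi\|^2\le1/2$, put $\xi_{d+1}=\sqrt{1-\|\xi\|^2}$. There is an orthogonal matrix $U(\xi)$, with rows $1,\dots,d+1$ and columns $0,\dots,d$, whose column 0 is $(\xi_1,\dots,\xi_{d+1})$. For $i\le d$, row $i$ depends only on $\xi_1,\dots,\xi_i$. The map $U$ is Lipschitz for the Frobenius norm, with an absolute constant.*

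*Proof.* For $0\le i\le d$, let $t_i=(1-\sum_{j\le i}\xi_j^2)^{1/2}\ge1/\sqrt2$. Define
$$U_{i0}=\xi_i,\qquad U_{ij}=-\frac{\xi_i\xi_j}{t_{j-1}t_j}\quad(1\le j<i),\qquad U_{ii}=\frac{t_i}{t_{i-1}}\quad(i\le d),$$
and let all other entries be zero. Telescoping gives
$$1+\sum_{1\le j<i}\frac{\xi_j^2}{t_{j-1}^2t_j^2}=\frac1{t_{i-1}^2}.$$
So row $i\le d$ has squared norm $(\xi_i^2+t_i^2)/t_{i-1}^2=1$, and the last row has squared norm $\xi_{d+1}^2/t_d^2=1$. For $i<k$, the inner product of rows $i$ and $k$ is $\xi_i\xi_k/t_{i-1}^2-\xi_i\xi_k/t_{i-1}^2=0$.

Differentiate in a direction $\dot\xi\in\mathbb R^d$. We have $|\dot t_j|\le\|\dot\xi\|$, and in particular $|\dot\xi_{d+1}|\le\|\dot\xi\|$. Using $U_{ii}=(1-\xi_i^2/t_{i-1}^2)^{1/2}\ge1/\sqrt2$ on the diagonal, we obtain for $1\le j\le i$
$$|\dot U_{ij}|=O\big(|\xi_i||\dot\xi_j|+|\xi_j||\dot\xi_i|+|\xi_i\xi_j|\,\|\dot\xi\|\big).$$
Summing squares, and including column 0, gives $\|\dot U\|_{\rm F}=O(\|\dot\xi\|)$. The domain is convex, so $U$ is Lipschitz. ∎

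### B.2 Proof of Theorem 3.2

**Parameters.** Let $N$ be the least power of two with $N\ge4T$. For $C$ large enough, $4\le N\le8T\le K$. Take the distribution given by the matching part of Theorem A.2. Apply Lemma B.1 with $R=\lceil\lambda^2/\eta\rceil\le2\lambda^2/\eta$. The resulting maps are $(1+\eta)$-Lipschitz. Within $T$ rounds, a procedure reaches $|x-\tilde g(x)|\le1/(\lambda R)$ with probability at most $1/4$.

For $C$ large enough, the following hold:

- in case (a), $Rmb=O\big(\eta^{-1}T(\log K)^9\log(KW)\big)\le K/2$;
- in case (b), $Rm\le16\lambda^2T/\eta\le K/2$ and $b\le\Lambda\log(KW)$;
- in both cases, $10\varepsilon\le1/(\lambda R)$.

**Placement in $\mathbb R^d$.** Replace $\tilde g$ by $\tilde g(c\,\cdot)/c$ with $c=2\sqrt{Rm}$. The new map has Euclidean norm at most $1/2$. Its Euclidean residual at $x$ is half the $|\cdot|$-residual of $\tilde g$ at $cx$.

Place its coordinates, in order, among blocks $2,\dots,K$ of $\mathbb R^d$. In case (a), use one coordinate of each block. In case (b), put each of its blocks inside one block. Ignore all other input coordinates, and set all other output coordinates to zero. This gives an auto-regressive map $h$ on $\mathbb R^d$.

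**Scale invariance.** Write $z^1$ for the first coordinate of $z$, and $\mathbf e_1$ for the first coordinate vector. Define
$$G(z)=\begin{cases}\frac12\mathbf e_1+h\big(z/(2z^1)\big)&\text{if }z^1>0,\\[2pt] \frac12\mathbf e_1&\text{otherwise.}\end{cases}$$
The map $G$ is auto-regressive and scale-invariant, and $\|G\|^2\le1/2$. It is $(1+\eta)$-Lipschitz on $\{z^1=1/2\}$.

Suppose $\|z-G(z)\|\le\varepsilon$. Since $\varepsilon\le1/4$, we have $\|z\|\le1$ and $|z^1-\frac12|\le\varepsilon$. So $x=z/(2z^1)$ satisfies $\|x-z\|\le4\varepsilon$, and hence $\|x-G(x)\|\le5\varepsilon$. Restricting $x$ to the coordinates in use and undoing the rescaling gives a point with $|\cdot|$-residual at most $10\varepsilon\le1/(\lambda R)$ for $\tilde g$.

One query to $\tilde g$ determines $G(z)$, and also the germ of $G$ at $z$ if $z^1\neq0$. Within $T$ rounds, a procedure therefore reaches residual $\varepsilon$ for $G$ with probability at most $1/4$.

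**Features.** Let $\psi_0,\dots,\psi_d$ be an orthonormal basis of $L^2(\rho)$ on $d+1$ states. Take
$$r=\psi_0,\qquad B_i(s,z)=\sum_{j=0}^dU_{ij}(G(z))\,\psi_j(s),\qquad1\le i\le d .$$
By Lemma B.2, these features are normalized and $G_r=G$. Feature $i$ depends only on the first $i$ coordinates of $G(z)$, so the features are auto-regressive. On $Z_r$ we have $z^1=1/2$. Hence $L\le1+\eta$, and on $Z_r$
$$\|B(\cdot,z)-B(\cdot,z')\|_\rho\le\|U(G(z))-U(G(z'))\|_{\rm F}=O(\|z-z'\|).$$
Finally, $B(\cdot,z)$ is a fixed function of $G(z)$. A pass thus gives no more information than a query to $G$. ∎

### B.3 Proof of Theorem 3.3

Take the random map $G$ from Section B.2, in case (a), with $\eta=1$ and $K-1$ blocks of size 1. Its accuracy $\varepsilon$ is an absolute constant. For $\zeta\in\mathbb R^K$, let
$$U_\zeta=U\big(G(\zeta_1,\dots,\zeta_{K-1})\big).$$
This is a $K\times K$ orthogonal matrix, and it is invariant under positive scaling of $\zeta$. For every $i\le K$, its row $i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$.

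**Environment.** Let $S=\{1,\dots,K\}\times\{\pm1\}$, with uniform $\rho$, and let $r(i,\sigma)=\sigma$. Choose an orthonormal basis $\psi=(\psi_0,\dots,\psi_{K-1})$ of the functions that are odd in $\sigma$, with $\psi_0=r$. Choose also an orthonormal basis $\chi_1,\dots,\chi_K$ of the even functions. We have $\|\psi(s)\|^2=K$ at every state. Indeed, this holds for the basis $\sqrt K\,\sigma\mathbf 1_{i=j}$, and it does not depend on the choice of orthonormal basis.

Actions are vectors $a=(a_0,\dots,a_{K-1})$ with $\|a\|\le1$. The transitions are
$$P(s'\mid s,a)=\rho(s')\big(1+K^{-1/2}a^\top\psi(s')\big).$$
These numbers are nonnegative, and they sum to 1 because odd functions have mean zero. The expected next reward is $a_0/\sqrt K$. So $V_r^\star=\gamma/((1-\gamma)\sqrt K)$ at every state.

**Model.** Write block $i$ of $z\in\mathbb R^{2K}$ as $(\zeta_i,\zeta_i')$. Let block $i$ of $B(s,z)$ be
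$$\big((U_\zeta\psi(s))_i,\ \chi_i(s)\big).$$
These features are normalized and auto-regressive. The $\zeta$-coordinates of $G_r(z)$ form column 0 of $U_\zeta$, and its other coordinates vanish. The last entry of this column is a 1-Lipschitz function of the others, so $L\le2\sqrt2\le3$.

Let $\pi_z$ play $U_\zeta^\top\zeta/\|\zeta\|$ at every state, or 0 if $\zeta=0$. Set
$$F(s,a,z)=\sum_{s'}M^{\pi_z}(s,a,s')\,B(s',z).$$
The features form an orthonormal basis of $L^2(\rho)$, so the first identity in (1) holds. Under $\pi_z$, the initial action affects only the law of $s_1$. Hence
$$F(s,a,z)^\top z=\gamma K^{-1/2}a^\top U_\zeta^\top\zeta+(\text{a term independent of }a).$$
The action of $\pi_z$ maximizes this expression, so the model is exact. Moreover, $B(\cdot,z)$, $F(\cdot,\cdot,z)$ and $\pi_z$ are all determined by $z$ and one value of $G$.

**Value.** If $\zeta=0$, then $V_r^{\pi_z}=0$. Otherwise let $\hat\zeta=\zeta/\|\zeta\|$, and let $\xi$ be column 0 of $U_\zeta=U_{\hat\zeta}$. Both are unit vectors, so at every state
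$$V_r^{\pi_z}/V_r^\star=\langle\hat\zeta,\xi\rangle=1-\tfrac12\|\hat\zeta-\xi\|^2 .$$
If this ratio exceeds $1-\varepsilon^2/2$, then the first $K-1$ coordinates of $\hat\zeta$ have residual less than $\varepsilon$ for $G$. By Section B.2, this happens with probability at most $1/4$. Enlarging $C$ gives the theorem. ∎

## Appendix C Proof of Proposition 3.1

**(a)** Use one pass to fix the first block. Let $G$ be the map induced by $G_r$ on the remaining blocks. Starting from $x^0=0$, iterate
$$x^{t+1}=(1-\varepsilon/2)\,G(x^t).$$
This map contracts by a factor of at most $(1-\varepsilon/2)(1+\varepsilon/4)\le1-\varepsilon/4$. Since $\|G\|\le1$,
$$\|x^t-G(x^t)\|\le\|x^t-x^{t+1}\|+\varepsilon/2\le e^{-\varepsilon t/4}+\varepsilon/2 .$$
Take $t=\lceil(4/\varepsilon)\ln(2/\varepsilon)\rceil$.

**(b)** Define $z^\circ$ one coordinate at a time, by rounding $G_r(z^\circ)_i$ toward zero to an integer multiple $k_i\varepsilon/\sqrt d$. Then $\operatorname{res}(z^\circ)\le\varepsilon$, and $\sum_i|k_i|\le d/\varepsilon$ because $\|G_r(z^\circ)\|\le1$. Give coordinate $i$ the weight $1+|k_i|$. The total weight is at most $2d/\varepsilon$.

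Suppose that a prefix of $z^\circ$ is known. In one round, query all its continuations of weight at most $p=\lfloor\log_3W\rfloor$, padded with zeros. There are at most $3^p\le W$ such points. To see this, write each integer $k$ as $|k|$ copies of its sign followed by a comma, and pad the resulting word with commas to length $p$.

The answers determine the next coordinates of $z^\circ$ one after another, up to and including the coordinate at which the weight of the continuation first exceeds $p$. Every round except the last therefore gains weight at least $p+1>\log_3W$. ∎
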